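# Worst-Case Coverage of Bootstrap Confidence Balls for k-Spatial Medians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap confidence balls for $k$ optimal cluster centers in $R^d$ are studied without assuming that the population criterion has a nonsingular second derivative. The population has a density, a finite mean and unique optimal centers. The metric is given by the covariance of the score, and the sample size tends to infinity first. Let the ball of nominal level $1-\alpha>1/2$ be enlarged by a factor $\lambda$. For fixed $k\ge2$ and $d\to\infty$, its worst-case coverage tends to $0$ if $\lambda/\sqrt d\to0$, and to $1-2\alpha$ if $\lambda/\sqrt d\to\infty$. For two clusters and smooth compactly supported densities, an exact formula is obtained in between. If $z=\Phi^{-1}(1-\alpha)$ and $\sqrt{(2+\sqrt2)d}/\lambda\to b\le(2+\sqrt2)z$, the worst-case coverage tends to $\Phi(z-b)-\Phi(-z-b)$.

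## 1. Introduction

A random sample $X_1,\dots,X_n$, with empirical distribution $F_n$, is drawn from a distribution $F$ on $R^d$, $d\ge2$. For $m=(m_1,\dots,m_k)$ put $\phi(x,m)=\min_j\|x-m_j\|$. The population, sample and bootstrap $k$-medians $m_0$, $m_n$ and $m_n^*$ minimize the integral of $\phi(\cdot,m)$ under $F$, $F_n$ and the bootstrap empirical distribution $F_n^*$, respectively.

Jhun (1986) recommended bootstrap confidence sets for $m_0$ because they need no estimate of the second derivative $\Gamma$ of the population criterion. His Theorem 2 lists three conditions:

(i) $m_n$ is unique up to relabeling;

(ii) the sample criterion has a positive definite second derivative $\Gamma_n$ at $m_n$;

(iii) $F$ has a finite second moment.

His display (4) also takes $\Gamma$ to be positive definite. That is the regular case, studied also by Pollard (1982) and Arcones and Giné (1992). We shall see that it does not follow from (i)–(iii). It is then natural to ask what the bootstrap guarantees when nothing is known about $\Gamma$.

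Limit laws for $k$-means with singular $\Gamma$ were obtained in particular cases by Serinko and Babu (1992) and Radchenko (2008). Eltzner and Huckemann (2019) found similar slow rates for means on spheres. Dümbgen (1993), Knight (1998) and Fang and Santos (2019) described inconsistent bootstrap limits of the form $T(Z+Z^*)-T(Z)$, a form used below. Takatsu and Kuchibhotla (2025) obtained valid sets in irregular problems by sample splitting. As far as we know, neither a coverage bound for the bootstrap ball under arbitrary degeneracy nor its worst case has been given.

In this paper such a bound is proved for every $F$ with a density, a finite mean and unique $m_0$. Smooth densities are then constructed which show that, for fixed $k\ge2$, the radius must be multiplied by a factor of order $\sqrt d$. For smooth compactly supported densities and $k=2$, the bound and the examples agree as $d\to\infty$, constant included, over the range stated in Theorem 4.

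## 2. Theory

The standing assumption is

(A) $F$ has a density and a finite mean, and $m_0$ is unique up to relabeling.

Let $\mathcal F_{k,d}$ be the class of distributions satisfying (A) whose density is infinitely differentiable with compact support. Minimizers are chosen measurably. We label $m_n$ to be nearest to $m_0$, and $m_n^*$ to be nearest to $m_n$.

First, conditions (i) and (ii) exclude nothing.

**Theorem 1 :** Under (A) there is $c>0$ such that, with probability tending to one, (i) and (ii) hold and all eigenvalues of $\Gamma_n$ exceed $c$.

**Proof :** See Appendix. ▨

Let $A_j(m)$ be the set of points strictly closer to $m_j$ than to the other centers. Let $\eta(x,m)\in R^{kd}$ have $j$th block $I\{x\in A_j(m)\}(x-m_j)/\|x-m_j\|$, with $0/0=0$. Put
$$V=\int\eta(\cdot,m_0)\eta(\cdot,m_0)'dF,\qquad V_n=\int\eta(\cdot,m_n)\eta(\cdot,m_n)'dF_n,\qquad |h|_n=(h'V_nh)^{1/2}.$$
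Fix $0<\alpha<1/2$. Let $r_n$ be the $(1-\alpha)$-quantile of $|m_n^*-m_n|_n$ given the data. For $\lambda\ge1$ the enlarged bootstrap ball is
$$C_n(\lambda)=\{m:|m-m_n|_n\le\lambda r_n\}.$$
With $\Phi$ the standard normal distribution function, write
$$z=\Phi^{-1}(1-\alpha),\qquad\Psi(b)=\Phi(z-b)-\Phi(-z-b),\qquad\kappa=\sqrt{2+\sqrt2}.$$
On $[0,\infty)$ the function $\Psi$ decreases from $1-2\alpha$ to $0$.

**Theorem 2 :** There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $k\ge1$, $d\ge2$, $\lambda\ge1$ and all $F$ satisfying (A),
$$\liminf_{n\to\infty}P\{m_0\in C_n(\lambda)\}\ge\Psi(\kappa\sqrt q/\lambda)-C_\alpha\lambda^{-1/6},\tag{1}$$
where $q=kd$. If $k=2$ and $F\in\mathcal F_{2,d}$, then (1) holds with $q=d$.

**Proof :** See Appendix. ▨

No rate of convergence or limit law for $m_n$ is assumed here. The next theorem shows how varied the limit laws can be. Let $K\subset R^{d-1}$ be compact and convex with $0$ in its interior, and let $T_K(y)$ maximize $y\cdot v$ over $v\in K$. For almost every $y$ the maximizer is unique, and $T_K$ is continuous at such $y$.

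**Theorem 3 :** Let $k,d\ge2$ and $\varepsilon>0$. For every such $K$ there are $F\in\mathcal F_{k,d}$ and a positive multiple $\ell$ of a linear isometry $R^{d-1}\to R^{kd}$ for which, on a suitable probability space,
$$(\log n)(m_n-m_0)=\ell T_K(\xi)+o_p(1),\qquad(\log n)(m_n^*-m_0)=\ell T_K(\xi+\xi^*)+o_p(1).$$
Here $\xi$ is a randomized function of the data, and $\xi^*$ is independent of the data and $\xi$. Both are $N(0,\Sigma)$, where $\Sigma$ is proportional to $\ell'V\ell$ and $\|\Sigma-I\|<\varepsilon$.

**Proof :** See Appendix. ▨

These distributions satisfy (i)–(iii) with probability tending to one, yet $n^{1/2}(m_n^*-m_n)$ is not even tight. Define the worst-case coverage
$$c_{k,d}(\lambda)=\inf_{F\in\mathcal F_{k,d}}\ \liminf_{n\to\infty}P\{m_0\in C_n(\lambda)\}.$$

**Theorem 4 :** For all $k,d\ge2$ and $\lambda\ge1$,
$$c_{k,d}(\lambda)\le\Big(1+\frac1\alpha\Big)\exp\Big\{-\frac{d-1}{2(2\lambda+1)^2}\Big\}.\tag{2}$$
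Now fix $k\ge2$, and let $d\to\infty$ with $\kappa\sqrt d/\lambda\to b\in[0,\infty]$.

(a) If $b=\infty$, then $c_{k,d}(\lambda)\to0$. If $b=0$, then $c_{k,d}(\lambda)\to1-2\alpha$.

(b) If $k=2$ and $b\le(2+\sqrt2)z$, then $c_{2,d}(\lambda)\to\Psi(b)$.

**Proof :** The lower bounds follow from Theorem 2. The upper bounds are proved in Example 1. ▨

The same proof allows $\limsup$ in the definition of $c_{k,d}$. In (2) and (a) it also allows the infimum to run over all $F$ satisfying (A).

## 3. Applications and Examples

By (2), the ordinary ball ($\lambda=1$) can have coverage exponentially small in $d$, whatever its nominal level. Table 1 shows what enlargement recovers.

**Table 1. Limit of the worst-case coverage for $k=2$ as $d\to\infty$**

| $\lambda/\sqrt d$ | 0.5 | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| Nominal level 0.95 | 0.020 | 0.419 | 0.759 | 0.836 | 0.900 |
| Nominal level 0.99 | 0.085 | 0.684 | 0.919 | 0.955 | 0.980 |

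The limits in $n$ are taken for fixed $F$, and no uniformity in $F$ is claimed. The exact curve is not determined for $k\ge3$, or for $(2+\sqrt2)z<b<\infty$. In the latter range, monotonicity in $\lambda$ puts the limiting worst-case coverage below $10^{-4}$ when $\alpha=0.05$.

Let $\xi,\xi^*$ now be independent standard normal vectors in $R^{d-1}$. For every $K$, Theorem 3 gives
$$\inf_{F\in\mathcal F_{k,d}}\limsup_nP\{m_0\in C_n(\lambda)\}\le1-P\Big[P\big\{\lambda\|T_K(\xi+\xi^*)-T_K(\xi)\|<\|T_K(\xi)\|\ \big|\ \xi\big\}>1-\alpha\Big].\tag{3}$$
Indeed, $|\ell v|_n$ is asymptotically proportional to $(v'\Sigma v)^{1/2}$. Both inequalities inside the brackets are strict, so Fatou's lemma applies as $n\to\infty$ and again as $\Sigma\to I$. Since $\ell$ is a multiple of an isometry, (3) and its consequences also hold for the Euclidean bootstrap ball.

**Example 1 :** Let $e$ be the first coordinate vector, $0<t<1$ and $\sigma>0$. Let $K$ be the convex hull of the point $-\sigma e$ and the ball with center $e$ and radius $t$. Then
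$$T_K(y)=\begin{cases}e+ty/\|y\|&\text{if }(1+\sigma)y_1+t\|y\|>0\quad\text{(the cap)},\\-\sigma e&\text{if }(1+\sigma)y_1+t\|y\|<0\quad\text{(the apex)}.\end{cases}$$

First take $t<1/(2\lambda+1)$. When both values of $T_K$ in (3) lie on the cap, the inner inequality holds, because $2\lambda t<1-t$. Each value is the apex with the same probability $p_0$. The usual bound for spherical caps (Ball, 1997) gives
$$p_0\le\exp\{-(d-1)t^2/(2(1+\sigma)^2)\}.$$
By Markov's inequality the right side of (3) is at most $p_0+p_0/\alpha$. Letting $\sigma\downarrow0$ and $t\uparrow1/(2\lambda+1)$ proves (2), and hence the case $b=\infty$.

Next let $b\le(2+\sqrt2)z$. Fix $0<\vartheta<1$, and take $\sigma=1/d$ and $t=\vartheta\kappa/(\sqrt2\lambda)$. As $d\to\infty$, in probability,
$$t\|\xi\|\to\frac{\vartheta b}{\sqrt2},\qquad t\|\xi+\xi^*\|\to\vartheta b,\qquad\Big\|\frac{\xi+\xi^*}{\|\xi+\xi^*\|}-\frac\xi{\|\xi\|}\Big\|\to\sqrt{2-\sqrt2}=\frac{\sqrt2}\kappa.$$
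When both values lie on the cap, the inner inequality in (3) reads $\vartheta+o_p(1)<1$. When both are the apex, it reads $0<\sigma$. Apart from a set of vanishing probability, the event in brackets therefore contains
$$\{\xi_1>\max(z-\vartheta b,\,-\vartheta b/\sqrt2)\}\cup\{\xi_1<-z-\vartheta b\}.$$
The restriction on $b$ makes the maximum equal to $z-\vartheta b$. Hence $\limsup_dc_{k,d}(\lambda)\le\Psi(\vartheta b)$, and $\vartheta\uparrow1$ completes the proof of Theorem 4.

The shift $\vartheta b$ comes from the curvature of a cone. A related effect of curvature on bootstrap probabilities was discussed by Efron and Tibshirani (1998).

**Example 2 :** Theorem 2 has no analogue for a single coordinate. Take $k=2$, $d=3$, and the triangle $K$ with vertices $(-1,0)$ and $(1,\pm M)$. The first coordinate of $T_K$ equals $1$ outside a wedge, whose probability is at most $1/M$ when $\Sigma$ is close to $I$.

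Consider the symmetric bootstrap interval for the corresponding coordinate of $m_0$. Outside an event of limiting probability at most $(1+1/\alpha)/M$, its length is $o_p(1/\log n)$, while the error of the estimate has exact order $1/\log n$. Its limiting coverage is thus at most $(1+1/\alpha)/M$ after enlargement by any fixed factor.

## Appendix

### Preliminaries

Assume (A). Put $h_n=m_n-m_0$, $h_n^*=m_n^*-m_0$ and
$$R(h)=\int\{\phi(\cdot,m_0+h)-\phi(\cdot,m_0)\}dF\ge0.$$
Since $F$ has a density, fewer than $k$ centers cannot be optimal. So every cell $A_j=A_j(m_0)$ has positive mass, and $V$ is positive definite. By Fatou's lemma, every minimizing sequence for the population criterion tends to $m_0$, up to relabeling.

The functions $\phi(\cdot,m)$ are 1-Lipschitz, and $F_n$ and $F_n^*$ tend to $F$ in probability in the Wasserstein distance $W_1$. Hence all sample and bootstrap minimizers tend to $m_0$ in probability (cf. Pollard, 1981). Also $V_n\to V$ in probability, because $\eta(x,\cdot)$ is bounded and is continuous at $m_0$ for almost every $x$.

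We use the linearization of Pollard (1982) and Jhun (1986). The functions
$$\{\phi(\cdot,m_0+h)-\phi(\cdot,m_0)+h\cdot\eta(\cdot,m_0)\}/\|h\|,\qquad h\ne0,$$
are bounded by 2 and tend to zero in $L^2(F)$ as $h\to0$. Their subgraphs form a semialgebraic family, so they form a Vapnik–Chervonenkis class and hence a Donsker class. On a Donsker class the empirical process is asymptotically equicontinuous, and so is the bootstrap process (Giné and Zinn, 1990). Thus, for any $\epsilon_n\to0$, uniformly in $\|h\|\le\epsilon_n$,
$$n^{1/2}\int\{\phi(\cdot,m_0+h)-\phi(\cdot,m_0)\}dF_n=n^{1/2}R(h)-Z\cdot h+o_p(1)\|h\|,\tag{4}$$
and the same holds for $F_n^*$ with $Y=Z+Z^*$ in place of $Z$.

Here $Z$ and $Z^*$ are $N(0,V)$. They are obtained by coupling the normalized sample and bootstrap scores to their normal limits, the latter conditionally on the data. So $Z$ is a randomized function of the data, and $Z^*$ is independent of the $\sigma$-field $\mathcal G$ generated by the data and $Z$.

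Suppose $k=2$, the density $f$ is smooth with compact support, and $m_0$ is any minimizer. Then $R(h)=\frac12h'\Gamma h+o(\|h\|^2)$, where, with $u_j=(x-m_{0j})/\|x-m_{0j}\|$,
$$h'\Gamma h=\sum_{j=1}^2\int_{A_j}\frac{\|h_j\|^2-(u_j\cdot h_j)^2}{\|x-m_{0j}\|}f\,dx-\int_{\partial A_1}\frac{(u_1\cdot h_1-u_2\cdot h_2)^2}{\|u_1-u_2\|}f\,dS.\tag{5}$$
To see this, put $D_m=\|x-m_1\|-\|x-m_2\|$. Almost everywhere,
$$\phi(x,m)=\sum_j\|x-m_j\|I\{x\in A_j\}-|D_m|\,I\{D_mD_{m_0}<0\}.$$
The integral of the sum is twice continuously differentiable, since $1/\|x\|$ is locally integrable. At signed distance $t$ from $\partial A_1$,
$$D_m=t\|u_1-u_2\|-(u_1\cdot h_1-u_2\cdot h_2)+O(t^2+\|h\|^2).$$
Integration in $t$ gives the surface term in (5).

### Proof of Theorem 1

Choose closed balls $B_j\subset A_j\setminus\{m_{0j}\}$ of positive mass. Choose small closed balls $U_j\subset A_j$ about $m_{0j}$, disjoint from $B_j$, such that $B_j\subset A_j(m)$ for all $m\in U=\prod U_j$. For some $c>0$, with probability tending to one, all sample minimizers lie in $U$ and each $B_j$ contains at least $cn$ observations. We work on this event.

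The function $S(x_1,\dots,x_n)=\min_m\sum_i\phi(x_i,m)$ is Lipschitz, so it is almost surely differentiable at the data. Let $m$ be a minimizer and let $m_j\ne X_i$ be a center nearest to $X_i$. As a function of $x_i$, $S$ is touched from above by $\|x_i-m_j\|$ plus a constant. Therefore
$$\nabla_iS=(X_i-m_j)/\|X_i-m_j\|.$$
It follows that no observation has two nearest centers. Also, $m_j$ lies on every line $X_i+R^1\nabla_iS$ with $X_i\in B_j$. No three observations are collinear, so these lines determine $m_j$. This proves (i).

We next show that no center is an observation. Condition on $X_1=y\in U_j$, on which observations fall in $B_j$, and on the values of all the others. A best $m\in U$ with $m_j=y$ can be chosen from this information alone.

If $m_{nj}=X_1$, this $m$ is $m_n$, and the unit vectors from $y$ to the other points of its cell have a sum of norm at most 1. At least $cn$ of these vectors are conditionally i.i.d., with covariance uniformly positive definite, and the rest are fixed. Their characteristic function $\hat\mu$ satisfies $|\hat\mu(t)|\le e^{-c'\|t\|^2}$ for $\|t\|\le t_0$. Esseen's (1968) concentration inequality bounds the conditional probability by
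$$C\int_{\|t\|\le t_0}|\hat\mu(t)|^{cn}dt\le C'n^{-d/2}.$$
Summing over observations gives at most $C'F(U_j)$, which is arbitrarily small for small $U_j$.

With probability tending to one, the sample criterion is therefore smooth near $m_n$. Its second derivative is block diagonal, with blocks $n^{-1}\sum(I-uu')/\|X_i-m_{nj}\|$, where $u$ is the unit vector from $m_{nj}$ to $X_i$ and the sum is over the $j$th cell. Every term is nonnegative definite, and the contribution of $B_j$ converges to a positive definite matrix. ▨

### Proof of Theorem 2

In the next two lemmas $Z,Z^*$ are independent standard normal vectors in $R^p$, and $Y=Z+Z^*$. The function $\rho:R^p\to[0,\infty]$ is lower semicontinuous, vanishes at $0$, and is infinite outside a bounded set. It need not be convex. Let $M_\tau(y)$ be the set of $h$ such that
$$y\cdot h-\rho(h)+\tau\|h\|\ge y\cdot g-\rho(g)-\tau\|g\|\quad\text{for all }g.$$
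Let $T(y)\in M_0(y)$ be a measurable choice of exact maximizer.

**Lemma 1 :** Fix $p$ and $\epsilon>0$. The probability that some $h\in M_\tau(a+Z^*)$ has $\|h\|\le t$ and $\|h-T(a+Z^*)\|>\epsilon t$ tends to zero as $\tau\to0$, uniformly in $\rho$, $a$ and $t>0$.

**Proof :** Cover the ball of radius $t$ by closed coordinate cubes $Q$ of diameter $\epsilon t/2$. Their number depends only on $p$ and $\epsilon$. Let $A_Q$ be the closed set of $y$ for which $M_\tau(y)$ contains a point of $Q$ of norm at most $t$.

Discard the points of $A_Q$ that lie within $\sqrt\tau$ of the supremum or infimum of a section of $A_Q$ by a line parallel to an axis. By Fubini's theorem they have $N(a,I)$-measure at most $p\sqrt\tau$.

For a remaining $y$ and any signed coordinate vector $u$, there are $s\ge\sqrt\tau$ and $g\in Q\cap M_\tau(y+su)$ with $\|g\|\le t$. Adding the defining inequalities of $g$ and $T(y)$ gives
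$$s\,u\cdot(T(y)-g)\le\tau(t+\|T(y)\|).$$
Thus $\operatorname{dist}(T(y),Q)\le\sqrt{p\tau}\,(t+\|T(y)\|)$. For small $\tau$ this forces $\operatorname{dist}(T(y),Q)\le\epsilon t/2$. ▨

**Lemma 2 :** Let $\Pi$ be an orthogonal projection of rank at most $q$, let $\delta>0$, and put
$$D=\{h:\|h\|\le\delta,\ \|h-\Pi h\|\le\delta/\sqrt p\}.$$
Let $Z$, a random vector $H$ and an event $E$ be measurable with respect to a $\sigma$-field $\mathcal G$ independent of $Z^*$. Suppose that on $E$,
$$H\ne0,\qquad H\in M_\delta(Z),\qquad P\{T(Y)-H\in\|H\|D\mid\mathcal G\}\ge1-\alpha-\delta.$$
Then $P(E)\le1-\Psi(\kappa\delta\sqrt q)+C_\alpha\delta^{1/6}$.

**Proof :** Put $\epsilon=\delta^{1/6}$, which may be assumed small. Put $b=\kappa\delta\sqrt q$ and $z_1=\Phi^{-1}(1-\alpha-2\epsilon)=z-O(\epsilon)$. Constants $C$ depend only on $\alpha$. Let $S=E\cap\{T(Y)-H\in\|H\|D\}$.

*Step 1) : One small region of values of $H$.* For fixed $e\ne0$ let $E_e=E\cap\{\|H-e\|\le\epsilon^2\|e\|\}$. We claim that
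$$P(E_e)\le\Phi(b-z)+C\epsilon.\tag{6}$$
Assume $E_e$ is nonempty. On replacing $\rho(h)$ by $\rho(\|e\|h)/\|e\|$, and dividing $H$ and $T$ by $\|e\|$, we may take $\|e\|=1$. Define
$$G(y)=\max_{\|h-e\|\le2\epsilon^2}\{(h-e)\cdot y-\rho(h)\}.$$
This function is finite and $2\epsilon^2$-Lipschitz.

Put $w=H-e$, $w^*=T(Y)-e$ and $\theta=1/\sqrt2$. On $S\cap E_e$, both $w$ and $w^*$ have norm at most $2\epsilon^2$. Since $H\in M_\delta(Z)$ and $\rho\ge0$, we have $G(Z)\le w\cdot Z+4\delta$ there. Comparing $T(Y)$ with $0$, and then using the definition of $G$, gives
$$(e+w^*)\cdot Y\ge\rho(T(Y))\ge\theta\rho(T(Y))\ge\theta\{\theta w^*\cdot Y-G(\theta Y)\}.$$
Therefore
$$-e\cdot Y\le\tfrac12w^*\cdot Y+\theta w\cdot Z+|G(\theta Y)-G(Z)|+4\delta.\tag{7}$$
The vector $W=(1+\theta)Z^*-\theta Z$ is $N(0,\kappa^2I)$, and
$$\tfrac12w^*\cdot Y+\theta w\cdot Z=(w^*-w)\cdot W+(\tfrac12+\theta)\,w^*\cdot(Z-Z^*)+(1+\theta)\,w\cdot Z^*.\tag{8}$$

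The vector $w^*$ is a function of $Y$, which is independent of $Z-Z^*$. The vector $w$ is independent of $Z^*$. So the last two terms of (8), restricted to $S\cap E_e$, have $L^2$ norm at most $C\epsilon^2$. The same bound holds for $G(\theta Y)-G(Z)$ by the Gaussian Poincaré inequality, because $\theta Y$ and $Z$ are both standard normal. Finally,
$$(w^*-w)\cdot W\le(1+\epsilon^2)\,\delta\,(\|\Pi W\|+\|W\|/\sqrt p),$$
which is at most $(1+\epsilon^2)b$ plus a term of $L^2$ norm $C\delta$.

Hence on $S\cap E_e$ we have $-e\cdot Y\le(1+\epsilon^2)b+\Xi$, where $P(\Xi>\epsilon)\le C\epsilon^2$. Outside an event of probability $C\epsilon$, we have $P(\Xi>\epsilon\mid\mathcal G)\le\epsilon$. On the rest of $E_e$,
$$\Phi\big(e\cdot Z+(1+\epsilon^2)b+\epsilon\big)\ge1-\alpha-2\epsilon=\Phi(z_1).$$
So $P(E_e)\le\Phi((1+\epsilon^2)b+\epsilon-z_1)+C\epsilon$. This gives (6), since $b\,\Phi'(b-z)$ is bounded.

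*Step 2) : A partition that seldom separates $H$ from $T(Y)$.* We use the random projection partition of Datar et al. (2004). Put $\iota(h)=(\log\|h\|,\,h/\|h\|)$ and
$$J(h)=\lfloor\epsilon^{-4}\nu\cdot\iota(h)+U\rfloor,\qquad J(0)=\infty.$$
Here $\nu$ is standard normal in $R^{p+1}$ and $U$ is uniform on $[0,1]$, independent of each other and of everything else. If $\|\iota(h)-\iota(g)\|=\Delta$, then
$$P\{J(h)\ne J(g)\}\le\Delta/\epsilon^4,\qquad P\{J(h)=J(g)\}\le\epsilon^4/\Delta.$$

On $S$, the pair $H,T(Y)$ has $\Delta\le C\epsilon^6$. Any pair with $\|h-g\|>\epsilon^2\|g\|$ has $\Delta\ge\epsilon^2/3$. Let $(\tilde H,\tilde E)$ be an independent copy of $(H,E)$. By averaging, we can fix $\nu$ and $U$ so that
$$P\{S,\ J(H)\ne J(T(Y))\}\le C\epsilon^2,\tag{9}$$
$$P\{E,\ \tilde E,\ J(H)=J(\tilde H),\ \|H-\tilde H\|>\epsilon^2\|\tilde H\|\}\le C\epsilon^2.\tag{10}$$
Let $\pi_j=P\{E,\ J(H)=j\}$. By (6) and (10), $\pi_j^2\le\{\Phi(b-z)+C\epsilon\}\pi_j+C\epsilon^2$. Hence
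$$\pi_j\le\bar\pi:=\Phi(b-z_1)+C\epsilon\quad\text{for all }j.$$
If $\bar\pi\ge1$ the lemma is trivial. Otherwise write $\bar\pi=\Phi(b_1-z_1)$ with $b_1\ge b$.

*Step 3) : Summing over the partition.* For integers $j$ let
$$B_j=\{x:P\{J(T(x+Z^*))=j\}\ge\Phi(z_1)\}.$$
By (9) and Markov's inequality, $Z\in B_{J(H)}$ on $E$ outside an event of probability $C\epsilon$. Thus
$$P(E)\le\sum_j\beta_j+C\epsilon,\qquad\beta_j=\min\{\pi_j,P(Z\in B_j)\}.$$

The total variation distance between $N(x,I)$ and $N(y,I)$ is $2\Phi(\|x-y\|/2)-1$. Distinct sets $B_j$ are therefore at distance at least $2z_1$, and their open $z_1$-neighborhoods are disjoint. The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighborhood of a set of measure $\beta$ has measure at least $\Phi(\Phi^{-1}(\beta)+r)$. So the numbers $x_j=\Phi(\Phi^{-1}(\beta_j)+z_1)$ satisfy
$$\sum_jx_j\le1,\qquad x_j\le\Phi(b_1).$$
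They are thus weakly majorized by $(\Phi(b_1),\Phi(-b_1),0,\dots)$. The function $x\mapsto\Phi(\Phi^{-1}(x)-z_1)$ is increasing and convex, and vanishes at $0$. Consequently
$$\sum_j\beta_j\le\Phi(b_1-z_1)+\Phi(-b_1-z_1)\le1-\Psi(b)+C\epsilon.$$
This proves the lemma. ▨

We now prove (1), and may assume $\lambda\ge2$. Change coordinates by $h\mapsto V^{1/2}h$ and $(Z,Z^*)\mapsto V^{-1/2}(Z,Z^*)$. Then $Z,Z^*$ are standard normal in $R^p$ with $p=kd$, and $|h|_n=(1+o_p(1))\|h\|$ uniformly in $h$.

Let $\epsilon_n\to0$ so slowly that $\|h_n\|,\|h_n^*\|\le\epsilon_n$ with probability tending to one. Take $\rho=n^{1/2}R$ on the closed ball of radius $\epsilon_n$, and $\rho=\infty$ elsewhere. By (4) there is $\tau_n\to0$ such that, with probability tending to one,
$$h_n\in M_{\tau_n}(Z),\qquad h_n^*\in M_{\tau_n}(Y).\tag{11}$$

If $m_0\notin C_n(\lambda)$, then $h_n\ne0$, and $|h_n^*-h_n|_n<|h_n|_n/\lambda$ with conditional probability at least $1-\alpha$. Apply Lemma 1 given $\mathcal G$, with $a=Z$ and $t=2\|h_n\|$. It shows that $h_n^*=T(Y)+o_p(1)\|h_n\|$ on the event $\|h_n^*\|\le2\|h_n\|$.

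Fix $\delta>1/\lambda$. After removal of a set of vanishing probability, the event $\{m_0\notin C_n(\lambda)\}$ satisfies the hypotheses of Lemma 2 with $H=h_n$ and $\Pi=I$. Letting $n\to\infty$ and then $\delta\downarrow1/\lambda$ gives (1) with $q=kd$.

Now let $F\in\mathcal F_{2,d}$. On the hyperplane $\partial A_1$, the function $\|x-m_{01}\|(u_1\cdot h_1-u_2\cdot h_2)$ is affine in $x$. So the surface form in (5) has rank at most $d$. The other form in (5) is positive definite, and hence $\dim\ker\Gamma\le d$. Below, $\Gamma$ is written in the new coordinates.

Suppose $\Gamma$ is singular. For any $v\in\ker\Gamma$, comparison with $\pm n^{-1/2}v$ in (11) gives
$$n^{1/2}\|h_n\|(\|Z\|+\tau_n)\ge|Z\cdot v|-o(1).$$
Thus $n^{1/2}\|h_n\|\to\infty$ in probability. Comparison with $0$ then gives $R(h_n)=o_p(\|h_n\|^2)$, so that $\operatorname{dist}(h_n,\ker\Gamma)=o_p(\|h_n\|)$. The same holds for $h_n^*$. The preceding argument therefore applies with $\Pi$ the projection on $\ker\Gamma$, and gives (1) with $q=d$.

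Suppose $\Gamma$ is nonsingular. Then (4) gives $n^{1/2}(h_n,\,h_n^*-h_n)=(\Gamma^{-1}Z,\Gamma^{-1}Z^*)+o_p(1)$. Let $\mu$ be the median of $\|\Gamma^{-1}Z\|$. The limiting probability of missing $m_0$ is at most $P(\|\Gamma^{-1}Z\|\ge\lambda\mu)$. The standard deviation of $\|\Gamma^{-1}Z\|$ is at most $\|\Gamma^{-1}\|\le\mu/\Phi^{-1}(3/4)$. So this probability is at most $C/\lambda^2$, and (1) holds again. ▨

### Proof of Theorem 3

The first lemma lets us prescribe the criterion near a center by a signed change of the density.

**Lemma 3 :** Let $\psi$ be smooth on $R^d$, zero at $0$ and positive elsewhere. There is a smooth compactly supported function $g$ with $\int g\ge1/2$ such that $Q(h)=\int\|x-h\|g(x)dx$ equals $\psi(h)$ for $\|h\|\le1$ and is positive for all $h\ne0$.

**Proof :** We have $\Delta\|x\|=(d-1)/\|x\|$, and $1/\|x\|$ is a multiple of the Riesz kernel that inverts $(-\Delta)^{(d-1)/2}$ (Stein, 1970, Ch. V). So a suitable multiple $\Lambda$ of $(-\Delta)^{(d+1)/2}$ satisfies $\|\cdot\|*\Lambda\chi=\chi$ for smooth compactly supported $\chi$. The function $\Lambda\chi$ is smooth, and outside the support of $\chi$,
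$$\Lambda\chi(x)=c_d\int\chi(y)\|x-y\|^{-2d-1}dy,\tag{12}$$
where $c_d=0$ for odd $d$.

Let $0\le\zeta\le1$ be smooth, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Put $\zeta_M=\zeta(\cdot/M)$ with $M>4$. For continuous $\chi$ supported in the ball of radius 2, use (12) to define
$$L\chi=\|\cdot\|*\{(1-\zeta_M)\Lambda\chi\}.$$
This function is smooth for $\|h\|<M$, and everywhere $|L\chi(h)|\le CM^{-d}(1+\|h\|)\sup|\chi|$.

Let $f_0$ be a smooth radial probability density with compact support, and put $\varphi=\|\cdot\|*f_0$. By Jensen's inequality, $\varphi(h)\ge\|h\|$. For large $M$ the contraction principle solves
$$\chi=\zeta\,(\psi-\varphi+L\chi).$$
The solution is smooth and is bounded uniformly in $M$. With $g=f_0+\zeta_M\Lambda\chi$,
$$Q=\varphi+\chi-L\chi=\zeta\psi+(1-\zeta)(\varphi-L\chi).$$
For large $M$ we have $\varphi-L\chi\ge\|h\|/2$ whenever $\|h\|\ge1$. This gives positivity. It also gives $\int g=\lim_{\|h\|\to\infty}Q(h)/\|h\|\ge1/2$. ▨

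*Step 1) : A symmetric distribution.* Let $f_0$ be a smooth radial probability density, positive exactly on the open unit ball. In an optimal pair of centers, each center is the unique spatial median of its half-space. It therefore lies in the open ball and, by symmetry, on the axis through $0$ normal to the bisector. After a rotation the pair is $(a_1e_d,a_2e_d)$ with $a_1\ne a_2$.

Let $F_0$ be the equal mixture of $f_0$ and $k-2$ copies of $f_0$ shrunk by one half, with all pieces far apart. An optimal configuration has a center near each piece, and no center serves two pieces. The remaining center goes to the large piece, where it gains twice as much. So the pair above, together with the centers of the copies, is an optimum $m_0$. Rotating the pair gives other optima.

Let $R_0\ge0$ be the excess criterion of $F_0$. Near $m_0$ it is a sum over the pieces, and has a quadratic expansion with matrix $\Gamma_0$. Take $h_1=(v_1,0)$ and $h_2=(v_2,0)$ with $v_j\in R^{d-1}$, and $h_j=0$ for $j\ge3$. By (5) and symmetry,
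$$h'\Gamma_0h=c_1\|v_1\|^2+c_2\|v_2\|^2-c_3\|v_1-v_2\|^2,\qquad c_3>0.\tag{13}$$
This form is nonnegative and has a nonzero cross term. By rotation invariance it vanishes at $(a_1v,a_2v)$. Hence $a_1a_2\ne0$, and it vanishes exactly when $v_2=av_1$, where $a=a_2/a_1$. Put
$$\ell_0v=((v,0),(av,0),0,\dots,0).$$

*Step 2) : The perturbation.* Let $K^\circ$ be the polar body of $K$, and let $\|v\|_K=\max_{y\in K^\circ}y\cdot v$ be the gauge of $K$. With $e^{-1/0}=0$, put
$$\psi_K(v)=\int_{K^\circ}\exp\{-1/(y\cdot v)_+\}dy.$$
This function is smooth, and is positive for $v\ne0$. For each $\beta<1$, the set $\{y\in K^\circ:y\cdot v\ge\beta\|v\|_K\}$ has volume bounded below uniformly in $v$. Therefore
$$\psi_K(v)=\exp\{-(1+o(1))/\|v\|_K\}\qquad(v\to0).\tag{14}$$
Apply Lemma 3 to
$$\psi_1(v,t)=\psi_K(v)+e^{-|t|^{-2/3}},\qquad\psi_2(v,t)=e^{-\|v\|^{-2}}+e^{-|t|^{-2/3}},\qquad\psi_j(h)=\|h\|^2\quad(j\ge3),$$
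obtaining $g_j$ and $Q_j$. For a small fixed $s>0$ put $g(x)=\sum_js^{-d}g_j((x-m_{0j})/s)$.

Let $r$ be one tenth of the least distance between the $m_{0j}$. If every $m_{0j}$ is within $r$ of a center of $m$, then after relabeling
$$\int\phi(x,m)g(x)dx=\sum_jsQ_j((m_j-m_{0j})/s).$$
Otherwise the integral is at least $r/2-Cs>0$, because $\phi(\cdot,m)$ is 1-Lipschitz and $\int g_j\ge1/2$. So the integral is nonnegative, and vanishes only at $m_0$ and its relabelings.

The support of $g$ lies where the density of $F_0$ is positive. For small $\omega>0$, normalizing $dF_0+\omega g\,dx$ therefore gives a distribution $F\in\mathcal F_{k,d}$ with optimum $m_0$. For some $c>0$ and all $h$ near $0$,
$$R(h)=c\Big\{R_0(h)+\omega s\sum_j\psi_j(h_j/s)\Big\}.\tag{15}$$
As $\omega\to0$, the matrix $\ell_0'V\ell_0$ tends by symmetry to a positive multiple of $I$.

*Step 3) : The limit law.* Put $t_n=2s/\log n$. We need two facts about sequences $h=h^{(n)}\to0$.

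(I) If $R(h)\le n^{-1/2}$, then $\operatorname{dist}(h/t_n,\ell_0K)\to0$.

Indeed, all terms in (15) are nonnegative. Let $v_1$ consist of the first $d-1$ coordinates of $h_1$. By (14), $\|v_1\|_K\le(1+o(1))t_n$. The last coordinates of $h_1$ and $h_2$, and all $h_j$ with $j\ge3$, are $o(t_n)$. Since $R_0(h)=o(t_n^2)$, (13) shows that every limit point of $h/\max(t_n,\|h\|)$ lies in the range of $\ell_0$. The bound on $v_1$ now gives $h=O(t_n)$, and (I) follows.

(II) For each $v$ in the interior of $K$, there is a sequence $h=t_n\ell_0v+O(t_n^2)$ with $n^{1/2}R(h)=o(t_n)$.

To see this, rotate the first two centers slightly so that $v_1=t_nv$. Then $R_0(h)=0$. By (14), $\psi_K(t_nv/s)\le n^{-1/2-\beta}$ for some $\beta>0$ and all large $n$. The other terms in (15) are $O(\exp\{-c'(\log n)^{4/3}\})$.

Now use (4), with $\epsilon_n\to0$ sufficiently slowly. Comparison with $0$ gives $n^{1/2}R(h_n)=o_p(1)$, so (I) applies to $h_n$. Comparison with the sequences in (II) gives
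$$Z\cdot h_n/t_n\ge\max_{v\in K}Z\cdot\ell_0v-o_p(1).$$
The maximizer is almost surely unique, and hence
$$h_n/t_n=\ell_0T_K(\ell_0'Z)+o_p(1).$$
The same argument applies to $h_n^*$ with $Y$ in place of $Z$.

Since $T_K$ is unchanged by positive scaling of its argument, we may take $\ell=2s\ell_0$ and let $\xi,\xi^*$ be a common positive multiple of $\ell_0'Z,\ell_0'Z^*$. For small $\omega$, the multiple can be chosen so that $\|\Sigma-I\|<\varepsilon$. ▨
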